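# Particle approximation of principal eigen-functions: a threshold for $L_r$ errors and an example with infinite variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forward–backward algorithm of Whiteley and Kantas approximates the principal eigen-function of a non-negative kernel using $N$ particles. For a diffusion sampled with time step $\tau$, the constant in their $L_r$ error bound is exponential in $1/\tau$. We determine how far this can be improved, for smooth elliptic diffusions with a bounded potential on a torus of dimension $d\le3$. For every $r>1$ and small $\tau$, the $L_r$ error after burn-in is exponentially large while $N$ is below a constant multiple of $\tau^{-2}$. Above a larger multiple it has exact order $(\Gamma/N)^{1/2}$, where $\Gamma$ is of order $\tau^{-1}$, $\tau^{-1}\log(1/\tau)$, $\tau^{-3/2}$ for $d=1,2,3$. The $L_1$ error has this order as soon as $N\gtrsim\Gamma\log(1/\tau)$. For Brownian motion with zero potential, the transition is sharp and its location is given by a variational problem. Finally, for a stable Gaussian autoregression with bounded potential and squared coefficient above $1/2$, the approximation has infinite variance for every $N$ once the horizon is long enough.

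Keywords: interacting particle methods, eigen-functions, lower bounds, diffusion Monte Carlo, large deviations

## 1 Introduction

Let $M$ be a Markov kernel on a space $\mathsf X$, let $G$ be a positive bounded function, and put $Q(x,dy)=G(x)M(x,dy)$. The principal eigen-quantities of $Q$ solve
$$Q(h_\star)=\lambda_\star h_\star,\qquad \eta_\star Q=\lambda_\star\eta_\star,\qquad \eta_\star(1)=\eta_\star(h_\star)=1 .$$
The function $h_\star$ determines optimal changes of measure for rare events, and $-\log h_\star$ is a value function in Kullback–Leibler control. Whiteley and Kantas (2017), henceforth [WK], proposed a particle approximation $h^N$ of $h_\star$ which needs no reversibility. They analyzed it under the condition

**(H)** $\quad\epsilon^-\nu\le Q(x,\cdot)\le\epsilon^+\nu$ for all $x$, for some probability measure $\nu$ and $0<\epsilon^-\le\epsilon^+<\infty$.

With $\kappa=\epsilon^+/\epsilon^-$, $N$ particles and $2n$ time steps, their Theorem 4 gives
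$$\mathcal E_r(x):=\mathbb E\big[|h^N(x)-h_\star(x)|^r\big]^{1/r}\le C_r\Big(\frac{\kappa^7}{\sqrt N}+\kappa^5(1-1/\kappa)^n\Big).\tag{1}$$

In diffusion Monte Carlo, and in the Cox–Ingersoll–Ross example of [WK], $M$ is the transition kernel of a diffusion over a short time $\tau$. Then $\kappa$ is exponential in $1/\tau$ even on a compact space, and (1) asks for exponentially many particles. The diffusion mixes in about $1/\tau$ steps, so one might expect to replace $\kappa$ by a power of $1/\tau$. We show that this is impossible, and we find the number of particles at which the exponential factor disappears.

The contributions are as follows. The first three concern a torus of dimension $d\le 3$ and small $\tau$.

* For each $r>1$, the error $\mathcal E_r$ is exponentially large in $1/\tau$ whenever $N\le c_r\tau^{-2}$ (Theorem 1).
* For $N\ge C_r\tau^{-2}$ it is of exact order $(\Gamma/N)^{1/2}$, apart from a burn-in term, where $\Gamma\lesssim\tau^{-3/2}$. For $r=1$ this already holds when $N\ge C\Gamma\log(1/\tau)$ (Theorem 2). On the circle with $N=\tau^{-3/2}$, for example, the mean absolute error tends to zero while the mean square error grows like $e^{c/\tau}$.
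* For Brownian motion with $G\equiv1$, we obtain the exact exponential rate of every moment of order $r>1$. The transition occurs at $N\sim(r-1)\theta_d\tau^{-2}$, for a constant $\theta_d$ given by a variational problem (Theorem 3).
* For Gaussian autoregressions on $\mathbb R$, we find the order at which the moments of $h^N(x)$ become infinite. This order stays bounded as $N\to\infty$ (Theorem 4). The Lyapunov conditions suggested in the discussion of [WK] therefore cannot give an analogue of (1) for all $r$, or even for $r=2$.

The threshold comes from holes in the particle cloud. The backward recursion divides by a kernel density estimate. If a ball of fixed radius around $x$ contains no particle, this estimate is of order $e^{-c/\tau}$ near $x$. Independent particles would leave the ball empty with probability $e^{-cN}$. After resampling, however, the particles have only about $N\tau$ distinct ancestors one unit of time earlier, and the probability rises to $e^{-CN\tau}$. Gain and cost balance at $N\asymp\tau^{-2}$.

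Earlier non-asymptotic, time-uniform results for backward particle recursions, such as those of Del Moral et al. (2010) and Douc et al. (2011), use strong mixing constants as in (1). Crucinio and Johansen (2023) prove $L_r$ bounds for the related marginal particle methods under bounded weights. For the forward particles alone, time-uniform bounds are known in continuous time (Rousset, 2006; Journel and Rousset, 2024) and under Lyapunov conditions (Del Moral et al., 2026). Jasra (2015) controls the asymptotic variance of backward particle estimates under drift conditions. On the negative side, Chopin et al. (2022) discuss the instability of multinomial resampling as $\tau\to0$ with $N$ fixed. Gerber (2025) uses empty intervals, which have probability at least $e^{-CN}$, to show that particle filters eventually fail. We know of no earlier bound on $\mathcal E_r$ that is polynomial in $1/\tau$, and no earlier lower bound of the kind proved here.

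### 1.1 Organization of the paper

Section 2 sets out the model and reduces the moments of $h^N$ to a one-step quantity. Section 3 states the results for diffusions and Section 4 gives the non-compact example. Section 5 discusses limitations. The longer proofs are in the Appendix.

## 2 The eigen-problem and its particle approximation

### 2.1 Notation and assumptions

We write $\|\cdot\|$ for the supremum norm, $\|\cdot\|_r$ for the $L_r(\mathbb P)$ norm, $\operatorname{osc}\varphi=\sup\varphi-\inf\varphi$, and $\mathcal{KL}$ for relative entropy. Except in Section 4, $\mathsf X=\mathbb R^d/\mathbb Z^d$ with $d\le3$. Its distance is $|x-y|$, and $B(x,R)$ is an open ball. Let $(M_t)$ be a Markov semigroup with Lebesgue densities $m_t$ satisfying:

**(D)** There is $A\geq1$ such that, for $0<t\le1$, the function $m_t$ is $At^{-(d+1)/2}$-Lipschitz on $\mathsf X^2$ and
$$A^{-1}t^{-d/2}e^{-A|x-y|^2/t}\le m_t(x,y)\le At^{-d/2}e^{-|x-y|^2/(At)} .$$

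This holds for every uniformly elliptic diffusion with smooth coefficients, reversible or not (Friedman, 1964; Aronson, 1967). For a bounded measurable $U$ and $\tau\le1/4$ we take
$$M=M_\tau,\qquad G=e^{-\tau U}.$$
Adding a constant to $U$ changes neither $h_\star$ nor $h^N$, so we assume $U\ge0$. Positive constants $c,C$ may change from line to line. They depend only on $A,d,\|U\|$ and on any displayed subscript. Put
$$K=\lfloor1/\tau\rfloor,\qquad b_k=(k\tau)^{-d/2},\qquad \Gamma=\sum_{k=1}^Kb_k\asymp\begin{cases}\tau^{-1},&d=1,\\ \tau^{-1}\log(1/\tau),&d=2,\\ \tau^{-3/2},&d=3.\end{cases}$$
Let $q_k$ be the density of the iterate $Q^{(k)}$, and $q=q_1$. For $1\le k\le K$,
$$e^{-\|U\|}m_{k\tau}\le q_k\le m_{k\tau}\le Ab_k,\qquad c\le q_K\le C.\tag{2}$$

Theorem 1 of [WK] states that under (H) the eigen-quantities exist and are unique, that $\kappa^{-1}\le h_\star\le\kappa$, and that $\|\lambda_\star^{-k}Q^{(k)}(\varphi)-h_\star\eta_\star(\varphi)\|\le2\kappa^2(1-1/\kappa)^k\|\varphi\|$. Applying it to $Q^{(K)}$, and using $\lambda_\star\ge e^{-\tau\|U\|}$, we get for all $k\ge0$
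$$c\le h_\star\le C,\qquad c\le\lambda_\star^{-k}Q^{(k)}(1)\le C,\qquad\big\|\lambda_\star^{-k}Q^{(k)}(\varphi)-h_\star\eta_\star(\varphi)\big\|\le Ce^{-ck\tau}\|\varphi\|.\tag{3}$$

### 2.2 The particle algorithm

This subsection and the next apply to any kernel with a positive density $q$. We recall Algorithm 1 of [WK].

Draw $\zeta_0^1,\dots,\zeta_0^N$ independently from a law $\mu$. Let $\mathcal F_p$ be generated by the particles up to time $p$, and put
$$\eta_p^N=\frac1N\sum_i\delta_{\zeta_p^i},\qquad\lambda_p^N=\eta_p^N(G),\qquad\Lambda_{p,p'}=\prod_{j=p}^{p'-1}\lambda_j^N .$$
Given $\mathcal F_{p-1}$, the particles at time $p$ are independent with law
$$\Phi_p(dy)=f_p(y)\,dy,\qquad f_p(y)=\eta_{p-1}^N(q(\cdot,y))/\lambda_{p-1}^N .$$
Equivalently, each particle picks a parent with probability proportional to $G$ and moves from it according to $M$. The backward recursion starts from $h_{2n}^N=1$ and sets
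$$h_p^N(x)=\sum_{j=1}^N\frac{q(x,\zeta_{p+1}^j)}{\sum_iq(\zeta_p^i,\zeta_{p+1}^j)}\,h_{p+1}^N(\zeta_{p+1}^j).$$
The output is $h^N:=h_n^N$. Note that $\eta_p^N(h_p^N)=1$ for every $p$.

Define the random kernels $Q_p^N(x,dy)=q(x,y)f_p(y)^{-1}\eta_p^N(dy)$ and $Q^N_{p,p'}=Q^N_{p+1}\cdots Q^N_{p'}$. For a fixed $x$, define $\mathcal F_{p-1}$-measurable functions $v_p$, $p>n$, by
$$v_{n+1}(y)=\frac{q(x,y)}{\eta_n^N(q(\cdot,y))},\qquad v_{p+1}(y)=\frac{\eta_p^N(v_p\,q(\cdot,y))}{\eta_p^N(q(\cdot,y))}.$$
Direct substitution gives, for $n<p\le2n$,
$$\eta_p^NQ_{p+1}^N=\lambda_p^N\eta_{p+1}^N,\qquad Q_{n,p}^N(x,dy)=\Lambda_{n,p}\,v_p(y)\,\eta_p^N(dy),\qquad h^N(x)=\eta_p^N(v_ph_p^N).\tag{4}$$
The first identity holds for all $p\ge0$.

### 2.3 Reduction to one step

Put
$$I_r(x)=\mathbb E\big[v_{n+1}(\zeta_{n+1}^1)^r\big]=\mathbb E\Big[\frac1{\lambda_n^N}\int q(x,y)\,v_{n+1}(y)^{r-1}dy\Big].\tag{5}$$
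The later steps cannot average away a large first weight, however long the horizon is.

**Proposition 1.** *Suppose $\delta:=\sup G/\inf G-1<\infty$. For all $n,N\ge1$ and $r\ge1$,*
$$N^{-r}e^{-2r\delta N}I_r(x)\le\mathbb E[h^N(x)^r]\le N\,I_r(x).$$

*Proof.* By (4) and $\eta^N_{n+1}(h^N_{n+1})=1$,
$$N^{-1}v_{n+1}(\zeta_{n+1}^1)\,h_{n+1}^N(\zeta_{n+1}^1)\le h^N(x)\le\max_jv_{n+1}(\zeta_{n+1}^j).\tag{6}$$
This gives the upper bound. By Jensen's inequality, the lower bound follows if
$$\mathbb E[h_{n+1}^N(\zeta_{n+1}^1)\mid\mathcal F_{n+1}]\ge e^{-2\delta N}.$$

Given all the positions, the choices of parents are independent, and $\zeta_{p+1}^j$ has parent $i$ with probability proportional to $q(\zeta_p^i,\zeta_{p+1}^j)$ (compare Del Moral et al., 2016). Hence $h_{n+1}^N(\zeta_{n+1}^1)=\mathbb E[Y_{2n}\mid\mathcal F_{2n}]$, where $Y_p$ counts the descendants of $\zeta_{n+1}^1$ at time $p$.

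If $\delta=0$, then $Y$ is a martingale and we are done. Otherwise we use an exponential submartingale, a device from population genetics (Moran, 1960). Let $u=Y_p/N$ and $\gamma=2\delta$. Given the past, $Y_{p+1}$ is binomial with $N$ trials and success probability
$$\pi\ge\frac u{u+(1+\delta)(1-u)}\ge\frac{e^{\gamma u}-1}{e^\gamma-1}.$$
For $0<u<1$, the second inequality is equivalent to
$$\frac{e^{\gamma(1-u)}-1}{\gamma(1-u)}\cdot\frac{\gamma u}{1-e^{-\gamma u}}\ge1+\delta .$$
It holds because $(e^s-1)/s$ and $s/(1-e^{-s})$ are both at least $1+s/2$ for $s>0$.

Thus $(1+\pi(e^\gamma-1))^N\ge e^{\gamma Y_p}$, so $e^{\gamma Y_p}$ is a submartingale. Since $e^{\gamma y}-1\le\gamma ye^{\gamma N}$ on $[0,N]$, we obtain $\gamma\le e^\gamma-1\le\gamma e^{\gamma N}\mathbb E[Y_{2n}\mid\mathcal F_{n+1}]$. ∎

## 3 $L_r$ error estimates for diffusions

Throughout this section (D) holds, and $x$ and $\mu$ are arbitrary.

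### 3.1 The lower bound

**Theorem 1.** *There are $c,C,\tau_0>0$ such that, for all $\tau\le\tau_0$, $n\ge2/\tau$, $N\ge1$ and $r\ge1$,*
$$\|h^N(x)\|_r\ge\frac cN\exp\Big\{\frac{c(r-1)}{r\tau}-CN\tau\Big\}.$$
*In particular, for each $r>1$ there is $c_r>0$ such that $\mathcal E_r(x)\ge e^{c_r/\tau}$ whenever $\tau$ is small enough, $n\ge 2/\tau$ and $N\le c_r\tau^{-2}$.*

So a bound of the form (1) needs an exponentially large constant, even if it is asserted only for $N\ge N_0(\tau)$ with $N_0(\tau)=o(\tau^{-2})$.

**Remark 1.** Proposition 4 of [WK] gives an unbiased importance sampling estimator $\widehat F$ of $\mathbb E_x[F(X_{0:\ell})]$, where $X$ is the chain with kernel $M$. Let $F\ge0$ and $F_1(y)=\mathbb E_x[F\mid X_1=y]$. The proof of that proposition shows that
$$\mathbb E[\widehat F\mid\mathcal F_{n+1}]=\lambda_n^N\,G(x)^{-1}\,\eta_{n+1}^N(v_{n+1}F_1).$$
Hence $\|\widehat F\|_r\ge(\inf F_1)\,I_r(x)^{1/r}/((1+\delta)N)$. Our lower bounds are proved through $I_r$, so they transfer to $\widehat F$ whenever $\inf F_1$ is bounded away from zero. Averaging over many paths drawn from the same particle system does not help.

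### 3.2 Matching upper bounds

**Theorem 2.** *There are $c,C>0$ and, for each $r\ge1$, constants $C_r,\tau_r>0$ with the following property. If $\tau\le\tau_r$, $n\ge2/\tau$ and*
$$N\ge C\max\big\{\Gamma\log(1/\tau),\ (r-1)\tau^{-2}\big\},$$
*then*
$$c\sqrt{\Gamma/N}\le\mathcal E_r(x)\le C_r\Big(\sqrt{\Gamma/N}+e^{-cn\tau}\Big).$$

Since $\Gamma\log(1/\tau)=o(\tau^{-2})$, Theorems 1 and 2 identify $\tau^{-2}$ as the order of the threshold for every $r>1$. They also show that $r=1$ behaves differently.

### 3.3 The exact threshold for Brownian motion

Let $(M_t)$ be the heat semigroup with generator $\frac12\Delta$ and let $U=0$, so that $h_\star=1$. Call a bounded measurable function $\sigma$ on $[0,T]\times\mathsf X$, with $T<\infty$, *admissible* if $\int\sigma_t\,dy=0$ for all $t$ and
$$u_t=1+\int_0^t\sigma_sM_{t-s}\,ds$$
is bounded away from zero. Thus $\partial_tu=\frac12\Delta u+\sigma$ and $u_0=1$. Define
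$$\mathcal I(\sigma)=\frac12\int_0^T\!\!\int\frac{\sigma_t^2}{u_t}\,dy\,dt,\qquad J(R)=\lim_{\epsilon\downarrow0}\ \inf\Big\{\mathcal I(\sigma):\int_{B(0,R)}u_T\,dy\le\epsilon\Big\},$$
where the infimum is over $T$ and admissible $\sigma$. The function $J$ is non-decreasing, with $J(0)=0$ and $J(R)=\infty$ for $R\ge1$.

The functional $\mathcal I$ has the form of the Fleming–Viot action studied by Dawson and Feng (1998, 2001). We need a joint limit in $N$ and $\tau$, and a ball that is exactly empty, so we argue directly. Write
$$\varrho(y)=\min_i|y-\zeta_n^i|.$$

**Proposition 2.** *Consider Brownian motion with $U=0$. Let $\tau\to0$, $N\tau\to\infty$ and $n\tau\to\infty$, with $\mu$ and $y$ allowed to vary. For $0<R_-<R<R_+$,*
$$-J(R_+)\le\liminf\frac{\log\mathbb P(\varrho(y)\ge R)}{N\tau}\le\limsup\frac{\log\mathbb P(\varrho(y)\ge R)}{N\tau}\le-J(R_-).$$

**Theorem 3.** *Consider Brownian motion with $U=0$ and $d\le3$. Then*
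$$\theta_d:=\sup_{R>0}\frac{R^2}{2J(R)}\in(0,\infty).$$
*Let $r>1$, and let $\tau\to0$ with $n\tau\to\infty$ and $N\tau^2\to\theta\in(0,\infty)$. Then*
$$\tau\log\mathbb E[h^N(x)^r]\longrightarrow\sup_{R\ge0}\Big\{\frac{(r-1)R^2}2-\theta J(R)\Big\}.\tag{7}$$
*If $\theta<(r-1)\theta_d$, the limit is positive and $\mathcal E_r(x)$ grows exponentially in $1/\tau$. If $\theta>(r-1)\theta_d$, then $\mathcal E_r(x)\asymp\sqrt{\Gamma/N}\to0$.*

## 4 A non-compact example

Let $\mathsf X=\mathbb R$ and let $M(x,\cdot)$ be the normal law with mean $ax$ and variance $1$, where $0<|a|<1$. Let $G$ be bounded above and away from zero. For $V(x)=1+\alpha x^2$ with $\alpha>0$ small, we have $Q(e^V)\le e^{(1-\epsilon)V}$ outside a compact set, for some $\epsilon>0$. This is the multiplicative drift condition of Whiteley et al. (2012).

**Theorem 4.** *Let $\mu$ have compact support. Let $r>1$, $n,N\ge1$ and $x\in\mathbb R$, and put*
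$$s_{n,N}=\frac1N+\sum_{k=1}^{n-1}a^{2k}.$$
*Then $\mathbb E[h^N(x)^r]$ is finite if $r(r-1)a^2s_{n,N}<1$ and infinite if $r(r-1)a^2s_{n,N}>1$.*

*In particular, if $r(r-1)a^4>1-a^2$, there is $n_0(a,r)$ such that this moment is infinite for all $n\ge n_0$ and all $N$. For $r=2$ the condition is $a^2>1/2$.*

The rare-event experiment in [WK] uses $a=1/2$ and truncates the state space. Without the truncation, each moment of order $r>4$ is infinite for all $N$ once $n$ is large.

*Proof.* By Proposition 1 it suffices to decide whether $I_r(x)$ is finite. Up to time $n$, the law of the parents and positions has a density, bounded above and below, with respect to the law obtained with $G\equiv1$. The integrand in (5) also changes only by bounded factors. So we take $G\equiv1$, in which case the parents are uniform and independent of the Gaussian increments.

Let $m$ be the density of $M$, let $z$ be the mean of $\zeta_n^1,\dots,\zeta_n^N$, and put $w_i=\zeta_n^i-z$. Then
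$$\eta_n^N(m(\cdot,y))=m(z,y)\,\frac1N\sum_i e^{aw_i(y-az)-a^2w_i^2/2},\tag{8}$$
$$m(x,y)^r\,m(z,y)^{1-r}=e^{r(r-1)a^2(z-x)^2/2}\;m\big(rx-(r-1)z,\,y\big).\tag{9}$$

*Finiteness.* By Jensen's inequality, the average in (8) is at least $\exp\{-a^2\sum_iw_i^2/(2N)\}$. With (9), this gives
$$I_r(x)\le\mathbb E\exp\Big\{\frac{r(r-1)a^2}{2N}\sum_i(\zeta_n^i-x)^2\Big\}.$$
Given the parents and $\zeta_0$, the vector $\zeta_n$ is Gaussian with bounded mean. Its covariance is the identity plus a positive semi-definite matrix of trace $N\sum_{k=1}^{n-1}a^{2k}$. Its largest eigen-value is therefore at most $Ns_{n,N}$, and the expectation is finite when $r(r-1)a^2s_{n,N}<1$.

*Divergence.* With positive probability, all particles at time $n$ have the same parent. Given such a genealogy and $\zeta_0$, the mean $z$ is Gaussian with variance $s_{n,N}$ and is independent of $(w_i)$. Given $z$, the event $\max_i|w_i|\le(1+|z|)^{-1}$ has probability at least a constant times $(1+|z|)^{-N}$. On this event the average in (8) is bounded, uniformly in $z$, for $y$ within distance $1$ of $a(rx-(r-1)z)$. By (9), $I_r(x)$ is at least a positive multiple of
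$$\mathbb E\Big[(1+|z|)^{-N}e^{r(r-1)a^2(z-x)^2/2}\ \Big|\ \text{common parent}\Big],$$
which is infinite when $r(r-1)a^2s_{n,N}>1$. ∎

## 5 Discussion

For diffusions on a torus of dimension at most three, the exponential constant in (1) can be removed for $r>1$ once $N$ reaches order $\tau^{-2}$, and not before. The obstruction is a rare event, which a small simulation study is unlikely to reveal.

The lower bounds concern the algorithm exactly as stated in [WK]. By Lemmas 3 and 4 below, clipping $h^N$ at a constant larger than $\|h_\star\|$ restores the upper bound of Theorem 2 for every $r$ when $N\ge C\Gamma\log(1/\tau)$. It does so at the price of the exact identities (4). Resampling schemes with less noise should make holes rarer, but we have not analyzed them.

Three questions remain open. We have no closed form for $\theta_d$. We prove sharpness of the transition only for Brownian motion with $U=0$. Finally, we do not know whether the factor $\log(1/\tau)$ in the condition for $r=1$ is needed.

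## A Appendix

We use the standard entropy inequality: for probability measures $\widetilde{\mathbb P},\mathbb P$ and an event $E$ with $\widetilde{\mathbb P}(E)>0$,
$$\log\mathbb P(E)\ge-\frac{\mathcal{KL}(\widetilde{\mathbb P}\Vert\mathbb P)+\log2}{\widetilde{\mathbb P}(E)}.\tag{10}$$

### A.1 Auxiliary result and proof of Theorem 1

The next lemma empties a ball by removing nearby particles at rate about $2/k$, when $k$ steps remain. This rate is suggested by the extinction probability of a critical branching process. See Iscoe (1988) for empty balls in super-Brownian motion.

**Lemma 1.** *For $0<R<R'$ there is $t_0\in(0,1]$, depending on $R'-R$, with the following property. Suppose $\ell\ge1$, $t:=\ell\tau\le t_0$ and $\epsilon\le1/2$. On the event $\{\eta_p^N(B(x,R'))\le\epsilon\}$,*
$$\mathbb P\big(\eta_{p+\ell}^N(B(x,R))=0\mid\mathcal F_p\big)\ge\exp\{-C-CN\tau(\epsilon/t+t)\}.$$

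*Proof.* Take $p=0$ and fix the initial configuration. For $1\le j,k\le\ell$ put
$$B_k=B\big(x,R+(k\tau)^{1/4}\big),\qquad\chi_k=\frac2{k+1}\mathbb I_{B_k},\qquad\phi_j=1-\chi_{\ell+1-j}.$$
Note that $\phi_\ell$ vanishes on $B(x,R)$.

*Step 1: a single path.* Let $X_0\sim\eta_0^N$ and let $X_1,\dots,X_\ell$ evolve by $M$. Put $Y_k=X_{\ell+1-k}$ and
$$L=\max_{i\ne j}\frac{|X_i-X_j|}{(|i-j|\tau)^{1/3}},\qquad k_*=(8L)^{-12}/\tau .$$
By (D) and Kolmogorov's continuity criterion, every moment of $L$ is bounded, uniformly in $\tau$ and the starting point.

Suppose $Y_k\in B_k$. For $2k\le j\le\ell\wedge k_*$,
$$(k\tau)^{1/4}+L(j\tau)^{1/3}\le(2^{-1/4}+1/8)(j\tau)^{1/4}\le(j\tau)^{1/4},$$
so $Y_j\in B_j$. If also $k_*\ge\ell$, then $|X_0-x|<R+2t^{1/4}\le R'$ for $t_0$ small. Since
$$\prod_{j=i+1}^{i'}\Big(1-\frac2{j+1}\Big)=\frac{i(i+1)}{i'(i'+1)},$$
on $\{Y_k\in B_k\}$ we have
$$\prod_{j=k+1}^{\ell}(1-\chi_j(Y_j))\le\frac{Ck^2}{(\ell\wedge k_*)^2}\le Ck^2\Big(\frac{\mathbb I[X_0\in B(x,R')]}{\ell^2}+\frac1{k_*^2}\Big).$$
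Multiply by $\chi_k(Y_k)^2\le4/k^2$, take expectations and sum over $k$. This gives
$$\sum_{j=1}^\ell\mathbb E\Big[(1-\phi_j(X_j))^2\prod_{i=1}^{j-1}\phi_i(X_i)\Big]\le C\ell\,(\epsilon\ell^{-2}+\tau^2)=C\tau(\epsilon/t+t).\tag{11}$$
If $X_0\notin B(x,R')$ and $k_*\ge\ell$, then no $Y_k$ lies in $B_k$. Hence, for $t_0$ small,
$$\mathbb E\prod_{j=1}^\ell\phi_j(X_j)\ge\tfrac12-\mathbb P\big(8L>t^{-1/12}\big)\ge\tfrac14.\tag{12}$$

*Step 2: change of measure.* Under $\widehat{\mathbb P}$, draw generation $j$ from $\phi_j\Phi_j/\Phi_j(\phi_j)$. Put $Z_j=\prod_{i\le j}\Phi_i(\phi_i)$. This is $\mathcal F_{j-1}$-measurable, non-increasing in $j$ and at most $1$. By successive conditioning,
$$\widehat{\mathbb E}\big[\Lambda_{0,j}Z_{j-1}\Phi_j(\varphi)\big]=\mathbb E\Big[\varphi(X_j)\prod_{i=0}^{j-1}G(X_i)\prod_{i=1}^{j-1}\phi_i(X_i)\Big].\tag{13}$$
Both $\Lambda_{0,j}$ and the product of the $G(X_i)$ lie in $[e^{-\|U\|},1]$. With $c_1=e^{-\|U\|}/8$, (12) gives $\widehat{\mathbb E}Z_\ell\ge2c_1$. Hence $\widehat{\mathbb P}(Z_\ell\ge c_1)\ge c_1$.

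Under $\widetilde{\mathbb P}$, use the modified law at step $j$ if $Z_j\ge c_1$, and use $\Phi_j$ otherwise. Then $\widetilde{\mathbb P}$ and $\widehat{\mathbb P}$ agree on $\mathcal F_j$ restricted to $\{Z_j\ge c_1\}$. In particular, the ball is empty at time $\ell$ with $\widetilde{\mathbb P}$-probability at least $c_1$.

Bounding relative entropy by the $\chi^2$-distance, and using $\Phi_j(\phi_j)=Z_j/Z_{j-1}$,
$$\mathcal{KL}(\widetilde{\mathbb P}\Vert\mathbb P)\le N\sum_j\widehat{\mathbb E}\Big[\mathbb I[Z_j\ge c_1]\frac{\Phi_j((1-\phi_j)^2)}{\Phi_j(\phi_j)^2}\Big]\le\frac N{c_1^2}\sum_j\widehat{\mathbb E}\big[Z_{j-1}\Phi_j((1-\phi_j)^2)\big].$$
By (13) and (11), this is at most $CN\tau(\epsilon/t+t)$. Now apply (10). ∎

*Proof of Theorem 1.* For $p\ge K$ we have $\mathbb E[\Lambda_{p-K,p}\eta_p^N(\varphi)\mid\mathcal F_{p-K}]=\eta_{p-K}^NQ^{(K)}(\varphi)$. So (2) gives $\mathbb E\,\eta_p^N(B(x,2R))\le CR^d$. Fix $R$ so that this is at most $1/4$. Then $\eta_p^N(B(x,2R))\le1/2$ with probability at least $1/2$.

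Apply Lemma 1 with $R'=2R$, $\epsilon=1/2$, $\ell=\lfloor t_0/\tau\rfloor$ and $p=n-\ell\ge K$. We obtain
$$\mathbb P(\varrho(x)\ge R)\ge ce^{-CN\tau}.\tag{14}$$
On this event, (D) gives $v_{n+1}(y)\ge c\exp\{R^2/(4A\tau)\}$ whenever $|y-x|\le\sqrt\tau\le R/2$. The integral of $q(x,\cdot)$ over these $y$ is at least $c$. By (5),
$$I_r(x)\ge c^r\exp\{c(r-1)/\tau-CN\tau\}.$$
Proposition 1, with $\delta\le C\tau$, gives the first claim. The second follows because $h_\star\le C$. ∎

### A.2 Auxiliary results and proof of Theorem 2

**Lemma 2.** *Let $g_1,\dots,g_k$ be non-negative random functions, with $g_j$ measurable with respect to $\mathcal F_{p+j-1}$. Suppose $S_0,\dots,S_k$ satisfy*
$$S_{j-1}=\Phi_{p+j}(g_j),\qquad S_j=\eta_{p+j}^N(g_j),\qquad S_0\le s,$$
*for a constant $s$. Let $\beta_j$ be constants with sum $\beta$. For $0<\epsilon\le1$,*
$$\mathbb P\big(|S_k-S_0|\ge\epsilon s,\ \|g_j\|\le\beta_j\text{ for all }j\mid\mathcal F_p\big)\le2e^{-\epsilon^2sN/(5\beta)}.$$

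*Proof.* Stop before the first generation $j$ for which $\|g_j\|>\beta_j$ or $|S_{j-1}-S_0|\ge\epsilon s$. Reveal the particles one at a time. The stopped martingale has increments bounded by $b=\beta/N$, and its conditional variances sum to at most $V=2s\beta/N$. The inequality of Freedman (1975) bounds the probability of a deviation $t$ by $2\exp\{-t^2/(2V+2bt/3)\}$. Take $t=\epsilon s$. ∎

Define random counterparts of the densities $q_k$ by
$$\widehat q_{p,k}(z,y)=Q_{p,p+k-1}^N\big(q(\cdot,y)\big)(z).$$
By (2) and (D), we can fix $c_0\in(0,1]$ such that $q_K\ge2c_0b_K$ everywhere, and $q_k(z,y)\ge2c_0b_k$ whenever $k\le K$ and $|z-y|\le\sqrt{k\tau}$.

For a constant $C_1$, let $\mathcal G_{p,k}\in\mathcal F_{p+k-1}$ be the event that, for all $1\le j\le k$,
$$C_1^{-1}\le f_{p+j}\le C_1,\qquad\|\widehat q_{p,j}-q_j\|\le c_0b_j,\qquad\int\widehat q_{p,j}(x,y)\,dy\le2.\tag{15}$$
Write $\mathcal G_p=\mathcal G_{p,K}$.

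**Lemma 3.** *(a) For $n\ge K$, $\sqrt\tau\le R\le1$ and all $y$, we have $\mathbb P(\varrho(y)\ge R)\le2e^{-cN\tau R}$.*

*(b) The constant $C_1$ can be chosen so that, if $N\ge C\Gamma\log(1/\tau)$ and $p\ge K$,*
$$\mathbb P(\mathcal G_p^c\mid\mathcal F_{p-K})\le\varepsilon_N:=e^{-cN/\Gamma}.$$

*Proof.* (a) Apply Lemma 2 from time $n-K$, with $g_j=\Lambda_{n-K,n-K+j}\,Q^{(K-j)}(\mathbb I_{B(y,R)})$ for $j\le K$. Then $S_0\asymp R^d$, and $S_K=0$ if $\varrho(y)\ge R$. By (2) and $d\le3$, we may take
$$\beta\le CR^d\sum_{k=0}^K(R^2+k\tau)^{-d/2}\le CR^d\sum_{k\ge0}(R^2+k\tau)^{-3/2}\le\frac{CR^d}{\tau R}.$$

(b) *First condition in (15).* Fix $y$ and $p'\ge K$. Apply Lemma 2 from time $p'-K$, with $g_j=\Lambda_{p'-K,p'-K+j}\,q_{K-j}(\cdot,y)$ for $j\le K-1$. Here
$$c\le S_0\le C,\qquad S_{K-1}=\Lambda_{p'-K,p'}f_{p'}(y),\qquad\beta\le A\Gamma.$$
So $c\le f_{p'}(y)\le C$, except with conditional probability $2e^{-cN/\Gamma}$. The function $f_{p'}$ is $C\tau^{-2}$-Lipschitz. A union bound over a net of mesh $c\tau^2$ therefore makes this uniform in $y$.

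*Second condition.* It is trivial for $j=1$. Fix $2\le k\le K$ and $z,y$. For $j<k$ put
$$g_j(w)=\widehat q_{p,j}(z,w)\,q_{k-j}(w,y)/f_{p+j}(w).$$
Lemma 2 applies with $S_j=Q^N_{p,p+j}(q_{k-j}(\cdot,y))(z)$. Thus $S_0=q_k(z,y)\le Ab_k$ and $S_{k-1}=\widehat q_{p,k}(z,y)$. On $\mathcal G_{p,k-1}$,
$$\|g_j\|\le Cb_jb_{k-j}\le Cb_k(b_j+b_{k-j}),$$
so $\beta\le Cb_k\Gamma$. Hence the probability that $\mathcal G_{p,k-1}$ holds and $|\widehat q_{p,k}-q_k|(z,y)/G(z)>c_0b_k/2$ is at most $2e^{-cN/\Gamma}$.

Both $\widehat q_{p,k}(z,y)/G(z)$ and $q_k(z,y)/G(z)$ have the form $\iint m_\tau(z,w)m_\tau(w',y)\,\pi(dw,dw')$, for a positive measure $\pi$ not depending on $(z,y)$. On $\mathcal G_{p,1}$ the mass of $\pi$ is at most $C_1\vee1$, by the first identity in (4). Both functions are therefore $C\tau^{-4}$-Lipschitz. A net of $C\tau^{-24}$ points in $\mathsf X^2$ then gives the second condition at index $k$.

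*Third condition.* Take $z=x$ and integrate the same $g_j$ over $y$. Then $S_0\le1$ and $\beta\le C\Gamma$, so Lemma 2 applies with $s=\epsilon=1$.

Summing over the first index at which (15) fails gives the bound $C\tau^{-25}e^{-cN/\Gamma}$. The condition on $N$ absorbs the prefactor. ∎

**Lemma 4.** *(a) For all $p\ge0$, $N\ge1$, $r\ge1$ and bounded $\varphi$,*
$$\|\eta_p^N(\varphi)-\eta_\star(\varphi)\|_r\le C_r\|\varphi\|\big((N\tau)^{-1/2}+e^{-cp\tau}\big).$$
*(b) Let $\tau$ be small, $n\ge K$ and $N\ge C\Gamma\log(1/\tau)$. Put $W_n=Q^{(n)}(1)(x)/\eta_n^NQ^{(n)}(1)$. Then, for all $r\ge1$,*
$$\big\|(h^N(x)-W_n)\mathbb I_{\mathcal G_n}\big\|_r\le C_r\sqrt{\Gamma/N},\qquad\mathcal E_1(x)\ge c\sqrt{\Gamma/N}.$$

*Proof.* We may assume $r\ge2$. Both parts use a telescoping decomposition of the kind found in Del Moral et al. (2010) and [WK]. Suppose $c\le H_j\le C$ is deterministic, $w_j$ is $\mathcal F_{j-1}$-measurable, and
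$$W_{j-1}=\frac{\Phi_j(w_jH_j)}{\Phi_j(H_j)},\qquad W_j=\frac{\eta_j^N(w_jH_j)}{\eta_j^N(H_j)}.\tag{16}$$
Put $\psi_j=(w_j-W_{j-1})H_j$. Then $\Phi_j(\psi_j)=0$ and $\|\psi_j\|\le C\operatorname{osc}w_j$. Moreover $W_j-W_{j-1}=\xi_j+\xi_j'$, where
$$\xi_j=\frac{\eta_j^N(\psi_j)}{\Phi_j(H_j)},\qquad|\xi_j'|\le C|\xi_j|\,\big|(\eta_j^N-\Phi_j)(H_j)\big|.$$
Bernstein's inequality gives
$$\mathbb E\big[|\xi_j|^r\mid\mathcal F_{j-1}\big]^{1/r}\le C_r\Big(\sqrt{\Phi_j(\psi_j^2)/N}+\|\psi_j\|/N\Big).\tag{17}$$
For events $E_j\in\mathcal F_{j-1}$, the inequalities of Burkholder and Cauchy–Schwarz give
$$\Big\|\sum_j\xi_j\mathbb I_{E_j}\Big\|_r^2\le C_r\sum_j\|\xi_j\mathbb I_{E_j}\|_r^2,\qquad\Big\|\sum_j\xi_j'\mathbb I_{E_j}\Big\|_r\le\frac{C_r}{\sqrt N}\sum_j\|\xi_j\mathbb I_{E_j}\|_{2r}.\tag{18}$$

(a) We may assume $N\tau\ge1$. For $j\le p$ take $H_j=\lambda_\star^{j-p}Q^{(p-j)}(1)$ and $w_j=Q^{(p-j)}(\varphi)/Q^{(p-j)}(1)$. Then (16) holds, and the sequence ends at $\eta_p^N(\varphi)$. By (3), $\|w_j-\eta_\star(\varphi)\|\le C\|\varphi\|e^{-c(p-j)\tau}$. This controls both the initial term and $\operatorname{osc}w_j$, so (17) and (18) give the claim.

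(b) For $n<j\le2n$ take $H_j=\lambda_\star^{j-2n}Q^{(2n-j)}(1)$ and $w_j=v_j$. Then (16) holds, with $W_n$ as in the statement and $W_{2n}=h^N(x)$. Put $E_{n+k}=\mathcal G_{n,k\wedge K}$.

*The first $K$ steps.* For $k\le K$ we have
$$v_{n+k}=\frac{\widehat q_{n,k}(x,\cdot)}{\Lambda_{n,n+k}\,f_{n+k}}.\tag{19}$$
On $E_{n+k}$, (15) gives $\|v_{n+k}\|\le Cb_k$, $\Phi_{n+k}(v_{n+k})\le C$ and hence $W_{n+k-1}\le C$. So $\|\psi_{n+k}\|$ and $\Phi_{n+k}(\psi_{n+k}^2)$ are at most $Cb_k$. Since $b_k\le N$, (17) gives
$$\|\xi_{n+k}\mathbb I_{E_{n+k}}\|_r\le C_r\sqrt{b_k/N}.$$

*The later steps.* Each value of $v_{p+1}$ is an average of values of $v_p$, so $\operatorname{osc}v_p$ is non-increasing. On $\mathcal G_n$ we have $\operatorname{osc}v_{n+K}\le C$. For $p>n$, (4) gives
$$v_{p+K}(y)=\frac{\eta_p^N(v_p\,\widehat q_{p,K}(\cdot,y))}{\eta_p^N(\widehat q_{p,K}(\cdot,y))}.$$
On $\mathcal G_p$ we have $c\le\widehat q_{p,K}\le C$, so $\operatorname{osc}v_{p+K}\le(1-c)\operatorname{osc}v_p$. By Lemma 3(b), this contraction occurs in each successive block of $2K$ steps with conditional probability at least $1/2$. Therefore, for $k>K$,
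$$\|\xi_{n+k}\mathbb I_{E_{n+k}}\|_r\le C_rN^{-1/2}e^{-c_rk\tau}.$$

Put $\Xi=\sum_j\xi_j\mathbb I_{E_j}$ and $\Xi'=\sum_j\xi'_j\mathbb I_{E_j}$. By (18) and $K\le\Gamma$,
$$\|\Xi\|_r\le C_r\sqrt{\Gamma/N},\qquad\|\Xi'\|_r\le C_r\Gamma/N.$$
On $\mathcal G_n$ we have $h^N(x)-W_n=\Xi+\Xi'$. This proves the upper bound.

*The lower bound.* On $E_{n+k}$, (19) and the choice of $c_0$ give $v_{n+k}\ge cb_k$ on $B(x,\sqrt{k\tau})$. If $k\le c'K$ with $c'$ small, this exceeds $2W_{n+k-1}$, and so $\Phi_{n+k}(\psi_{n+k}^2)\ge cb_k$. By orthogonality of the increments, $\mathbb E\,\Xi^2\ge c\Gamma/N$. Hölder's inequality and the bound on $\|\Xi\|_4$ then give $\mathbb E|\Xi|\ge c\sqrt{\Gamma/N}$.

The variable $Y=W_n-h_\star(x)$ is bounded and $\mathcal F_n$-measurable, and $\mathbb E[\Xi\mid\mathcal F_n]=0$. So $\mathbb E|Y|\le\mathbb E|Y+\Xi|$, and hence $\mathbb E|\Xi|\le2\,\mathbb E|Y+\Xi|$. It follows that
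$$\mathcal E_1(x)\ge\mathbb E\big[|Y+\Xi|\,\mathbb I_{\mathcal G_n}\big]-\mathbb E|\Xi'|\ge c\sqrt{\Gamma/N}-C\sqrt{\varepsilon_N}-C\Gamma/N.$$
Since $N/\Gamma\ge C\log(1/\tau)$, the first term dominates for small $\tau$. ∎

*Proof of Theorem 2.* The lower bound is in Lemma 4(b). By (3) and Lemma 4(a),
$$\|W_n-h_\star(x)\|_r\le C_r\big(\sqrt{\Gamma/N}+e^{-cn\tau}\big).$$
It remains to bound $\mathbb E[(1+h^N(x)^r)\mathbb I_{\mathcal G_n^c}]$ by $C_rN^{-r/2}$.

On $\mathcal G_{n,1}$, (6) gives $h^N(x)\le Cb_1\le CN$. On its complement, which belongs to $\mathcal F_n$, we use (6) and the bound
$$v_{n+1}(y)\le CNe^{A\varrho(y)^2/\tau},\tag{20}$$
obtained from (D) by keeping only the particle nearest to $y$. Together these give
$$\mathbb E\big[(1+h^N(x)^r)\mathbb I_{\mathcal G_n^c}\big]\le C_rN^r\Big(\varepsilon_N+\sup_y\mathbb E\big[e^{(r-1)A\varrho(y)^2/\tau}\,\mathbb I_{\mathcal G_{n,1}^c}\big]\Big).\tag{21}$$
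For any $B$, we have $\varepsilon_N\le N^{-B}$ once $N\ge C_B\Gamma\log(1/\tau)$. Taking $B=2$ settles the case $r=1$.

For $r>1$, the condition $N\ge C(r-1)\tau^{-2}$ makes every fixed $B$ available when $\tau$ is small. By Hölder's inequality in (21), it then suffices that
$$\sup_y\mathbb E\,e^{sA\varrho(y)^2/\tau}\le C_r\quad\text{for some fixed }s>r-1.\tag{22}$$
Take $s=2(r-1)$. We have $\varrho\le1$, and Lemma 3(a) gives $\mathbb P(\varrho(y)\ge R)\le2e^{-cN\tau R^2}$ for $R\ge\sqrt\tau$. So (22) holds when $cN\tau^2\ge2sA$, which follows from the assumption on $N$. ∎

### A.3 Proofs of Proposition 2 and Theorem 3

Here $G\equiv1$ and $\eta_\star$ is Lebesgue measure. We identify densities with measures.

*Proof of Proposition 2.* By translation we may take $y=0$.

*Lower bound.* Assume $J(R_+)<\infty$ and fix a small $\epsilon>0$. Choose an admissible $\sigma$ with
$$\mathcal I(\sigma)\le J(R_+)+\epsilon,\qquad\int_{B(0,R_+)}u_T\le\epsilon.$$
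The function $u$ is uniformly continuous, because $\sigma$ is bounded. Put $\ell=\lfloor T/\tau\rfloor$, $\ell'=\lfloor\sqrt\epsilon/\tau\rfloor$ and $p=n-\ell-\ell'$, so that $p\tau\to\infty$. For $1\le j\le\ell$ define
$$D_j=u_{j\tau}-u_{(j-1)\tau}M=\int_{(j-1)\tau}^{j\tau}\sigma_sM_{j\tau-s}\,ds,\qquad\phi_j=\frac{u_{j\tau}}{u_{(j-1)\tau}M}=1+O(\tau).$$
Under $\widetilde{\mathbb P}$, draw generation $p+j$ from $\phi_j\Phi_{p+j}/\Phi_{p+j}(\phi_j)$. The products $Z_j=\prod_{i\le j}\Phi_{p+i}(\phi_i)$ are bounded above and below, uniformly in $\tau$.

Let $\|\varphi\|\le1$ and $k\le\ell$. Set $\varphi_k=\varphi$ and $\varphi_{j-1}=M(\phi_j\varphi_j)$. Then $Z_j\eta_{p+j}^N(\varphi_j)$, $0\le j\le k$, is a $\widetilde{\mathbb P}$-martingale whose increments have variance $O(1/N)$. By Lemma 4(a), its initial value is within $o(1)$ in $L_2$ of $\int\varphi_0=\int u_{k\tau}\varphi$. Since $\ell/N\to0$, comparison with the case $\varphi=1$ gives
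$$\sup_{k\le\ell,\ \|\varphi\|\le1}\widetilde{\mathbb E}\Big|\eta_{p+k}^N(\varphi)-\int u_{k\tau}\varphi\Big|\longrightarrow0.\tag{23}$$
In particular, the event $E=\{\eta_{p+\ell}^N(B(0,R_+))\le2\epsilon\}$ has $\widetilde{\mathbb P}(E)\to1$.

The conditional entropy cost of one particle at step $j$ is at most $\frac12\Phi_{p+j}((\phi_j-1)^2)+O(\tau^3)$. By (23),
$$\mathcal{KL}(\widetilde{\mathbb P}\Vert\mathbb P)\le\frac N2\sum_j\int\frac{D_j^2}{u_{(j-1)\tau}M}+o(N\tau)\le N\tau\big(\mathcal I(\sigma)+o(1)\big).$$
The last step uses $D_j^2\le\tau\int_{(j-1)\tau}^{j\tau}(\sigma_s^2)M_{j\tau-s}\,ds$ and the uniform continuity of $1/u$.

Apply (10) to $E$, and then Lemma 1 to the remaining $\ell'$ steps. This gives
$$\liminf\frac{\log\mathbb P(\varrho(0)\ge R)}{N\tau}\ge-J(R_+)-\epsilon-C\sqrt\epsilon .$$
Now let $\epsilon\to0$.

*Upper bound.* Suppose that $-\log\mathbb P(\varrho(0)\ge R)\le N\tau\gamma$ along a subsequence, for some $\gamma<\infty$. We must show that $J(R_-)\le\gamma$.

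We use conditioning and convexity, as in Csiszár (1984). Let $\widetilde{\mathbb P}=\mathbb P(\cdot\mid\varrho(0)\ge R)$ and $\mu_j=\widetilde{\mathbb E}\eta_j^N$. Then $\mu_n(B(0,R))=0$. Use in turn the chain rule, superadditivity of entropy relative to a product measure, and joint convexity:
$$N\tau\gamma\ge\mathcal{KL}(\widetilde{\mathbb P}\Vert\mathbb P)\ge\sum_{j=1}^n\sum_{i=1}^N\widetilde{\mathbb E}\,\mathcal{KL}\big(\widetilde{\mathbb P}(\zeta_j^i\in\cdot\mid\mathcal F_{j-1})\,\Vert\,\eta_{j-1}^NM\big)\ge N\sum_{j=1}^ne_j,$$
where $e_j=\mathcal{KL}(\mu_j\Vert\mu_{j-1}M)$.

Fix $\epsilon\in(0,1)$ and take $\tau<\epsilon/2$. Implied constants below may depend on $\epsilon$ and $\gamma$. Put
$$g_j=(1-\epsilon)\mu_jM_\epsilon+\epsilon,\qquad D_j=g_j-g_{j-1}M.$$
The map $\mu_j\mapsto g_j$ is a Markov kernel commuting with $M$, so $\mathcal{KL}(g_j\Vert g_{j-1}M)\le e_j$. By Pinsker's inequality, $\|D_j\|=O(\sqrt{e_j})=O(\sqrt\tau)$. Since $g_j\ge\epsilon$, a Taylor expansion gives
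$$\frac12\int D_j^2/g_j\le\big(1+O(\sqrt\tau)\big)e_j.$$

For $t=(j-1)\tau+s$ with $0<s\le\tau$, define
$$\bar\sigma_t=\frac{1-\epsilon}\tau(\mu_j-\mu_{j-1}M)M_{\epsilon-\tau+s},\qquad\bar u_t=g_{j-1}M_s+s\,\bar\sigma_t .$$
Then $\bar u_{j\tau}=g_j$ and $\partial_t\bar u=\frac12\Delta\bar u+\bar\sigma$. Smoothness of the heat kernel gives $\|\bar\sigma_t-D_j/\tau\|=O(\sqrt{e_j})$ and $\|\bar u_t-g_j\|=O(\sqrt\tau)$. As $\sum_je_j\le\tau\gamma$, Minkowski's inequality yields
$$\frac12\int_0^{n\tau}\!\!\int\bar\sigma_t^2/\bar u_t\le\gamma+o(1).$$

It remains to start the path from the uniform density. Fix $T$, let $t_1=n\tau-T$, and for $0\le t\le T$ put
$$u_t=1+\frac tT(\bar u_{t_1+t}-1),\qquad\sigma_t=\frac tT\bar\sigma_{t_1+t}+\frac{\bar u_{t_1+t}-1}T .$$
For small $\tau$, this $\sigma$ is admissible with associated path $u$, and $u_t\ge\max\{\epsilon/2,\ (t/T)\bar u_{t_1+t}\}$. Hence
$$\mathcal I(\sigma)^{1/2}\le(\gamma+o(1))^{1/2}+O(T^{-1/2}).$$
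Also $u_T=g_n$, so
$$\int_{B(0,R_-)}u_T\le\epsilon+M_\epsilon\big(0,B(0,R-R_-)^c\big).$$
Let $\tau\to0$, then $T\to\infty$, then $\epsilon\to0$. This gives $J(R_-)\le\gamma$. ∎

*Proof of Theorem 3.* Proposition 2 and (14) show that $J(R)<\infty$ for some $R>0$. Proposition 2 and Lemma 3(a) show that $J(R)\ge cR$ for $R\le1$. Hence $0<\theta_d<\infty$.

For Brownian motion on the torus, $m_\tau(x,y)\asymp\tau^{-d/2}e^{-|x-y|^2/(2\tau)}$. So (20)–(22) may be used with $1/2$ in place of $A$. From (5), restricting to $|y-x|\le\sqrt\tau\le R$ for the lower bound,
$$c_r\,\mathbb P(\varrho(x)\ge R)\,e^{(r-1)(R-\sqrt\tau)^2/(2\tau)}\le I_r(x)\le C_rN^{r-1}\sup_y\mathbb E\,e^{(r-1)\varrho(y)^2/(2\tau)}.\tag{24}$$
By Proposition 1, $\tau\log\mathbb E[h^N(x)^r]=\tau\log I_r(x)+o(1)$.

For the lower limit in (7), apply Proposition 2 to the left side of (24) and let $R\uparrow R_+$. The term $R=0$ of the supremum is covered by $I_r\ge I_1^r=1$.

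For the upper limit, divide $[0,1]$ into intervals $[R_i,R_i+\omega]$ of length $\omega$. For any $s>0$,
$$\mathbb E\,e^{s\varrho(y)^2/(2\tau)}\le\sum_ie^{s(R_i+\omega)^2/(2\tau)}\,\mathbb P(\varrho(y)\ge R_i).\tag{25}$$
By Proposition 2, the $i$-th term has exponential rate at most $s(R_i+\omega)^2/2-\theta J((R_i-\omega)\vee0)$, uniformly in $y$. Take $s=r-1$ and let $\omega\to0$. This proves (7). By the definition of $\theta_d$, the limit is positive when $\theta<(r-1)\theta_d$.

Finally, let $\theta>(r-1)\theta_d$ and choose $s$ with $r-1<s<\theta/\theta_d$. We verify (22) with $A=1/2$.

* By Lemma 3(a), there is $R_0>0$ such that, for small $\tau$, $\mathbb P(\varrho(y)\ge R)\le2e^{-sR^2/\tau}$ whenever $\sqrt\tau\le R\le R_0$. So the event $\{\varrho(y)\le R_0\}$ makes a bounded contribution.
* On its complement, use the terms of (25) with $R_i\ge R_0-\omega$. Since $\theta J(R)\ge(\theta/\theta_d)R^2/2$ and $\theta/\theta_d>s$, these terms all have negative exponential rate when $\omega$ is small.

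Thus (22) holds. Since $N\asymp\tau^{-2}$, the proof of Theorem 2 applies. Here $W_n=1=h_\star(x)$, so there is no burn-in term, and $\mathcal E_r(x)\asymp\sqrt{\Gamma/N}$. ∎

## References

Aronson, D. G. (1967). Bounds for the fundamental solution of a parabolic equation. *Bull. Amer. Math. Soc.* 73.

Chopin, N., Singh, S. S., Soto, T. and Vihola, M. (2022). On resampling schemes for particle filters with weakly informative observations. *Ann. Statist.* 50.

Crucinio, F. R. and Johansen, A. M. (2023). Properties of marginal sequential Monte Carlo methods. arXiv:2303.03498.

Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.* 12.

Dawson, D. A. and Feng, S. (1998, 2001). Large deviations for the Fleming–Viot process with neutral mutation and selection, I and II. *Stochastic Process. Appl.* 77 and 92.

Del Moral, P., Doucet, A. and Singh, S. S. (2010). A backward particle interpretation of Feynman–Kac formulae. *ESAIM: M2AN* 44.

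Del Moral, P., Gerber, M. and Jasra, A. (2026). A Lyapunov approach to uniform-in-time estimates for Feynman–Kac particle models. arXiv:2612.36283.

Del Moral, P., Kohn, R. and Patras, F. (2016). On particle Gibbs samplers. *Ann. Inst. H. Poincaré Probab. Statist.* 52.

Douc, R., Garivier, A., Moulines, E. and Olsson, J. (2011). Sequential Monte Carlo smoothing for general state space hidden Markov models. *Ann. Appl. Probab.* 21.

Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* 3.

Friedman, A. (1964). *Partial Differential Equations of Parabolic Type.* Prentice-Hall.

Gerber, M. (2025). Safety of particle filters: some results on the time evolution of particle filter estimates. arXiv:2503.21334.

Iscoe, I. (1988). On the supports of measure-valued critical branching Brownian motion. *Ann. Probab.* 16.

Jasra, A. (2015). On the behaviour of the backward interpretation of Feynman–Kac formulae under verifiable conditions. *J. Appl. Probab.* 52.

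Journel, L. and Rousset, M. (2024). The particle approximation of quasi-stationary distributions: concentration bounds in the uniform case. arXiv:2412.15820.

Moran, P. A. P. (1960). The survival of a mutant gene under selection, II. *J. Austral. Math. Soc.* 1.

Rousset, M. (2006). On the control of an interacting particle estimation of Schrödinger ground states. *SIAM J. Math. Anal.* 38.

Whiteley, N. and Kantas, N. (2017). Calculating principal eigen-functions of non-negative integral kernels: particle approximations and applications. *Math. Oper. Res.* 42; arXiv:1202.6678.

Whiteley, N., Kantas, N. and Jasra, A. (2012). Linear variance bounds for particle approximations of time-homogeneous Feynman–Kac formulae. *Stochastic Process. Appl.* 122.
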